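# HOW SHARP IS THE CONTRACTION FACTOR OF THE PROJECTION METHOD FOR LINEAR OPTIMIZATION?

Claude

*Autonomous unpublished manuscript*

Kosmol's method composes a Kaczmarz sweep over $m$ equations with the projection onto the positive cone of $\mathbb R^n$. If the restriction set is nonempty and bounded, this operator contracts distant points towards it. We compare the best factor $\gamma$ for one sweep with the worst-case asymptotic factor $\rho$ per sweep. The ratio $(1-\rho)/(1-\gamma)$ is at most $113$ for $m\le2$, and at most $(10mn)^{2n+2}$ in general. The main result is that no bound depending on $m$ alone exists. For $m=80$ and all large $n$ there are well conditioned real matrices with ratio at least $n^\theta$, where $\theta>0$ is an absolute constant. On these matrices the sweep gains the same factor, asymptotically, over the exact projection onto $\{Ax=b\}$.

## §1. INTRODUCTION

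Let $A\in\mathbb R^{m\times n}$ have rows $a_1,\dots,a_m$ of unit length, and let $K=\mathbb R^n_{\ge0}$. We assume that the restriction set $S$ of the problem
$$\min\{\langle c,x\rangle\mid Ax=b,\ x\ge0\}$$
is nonempty and bounded. Then
$$\sigma:=\min\{\|Ax\|\mid x\in K,\ \|x\|=1\}>0 .$$

The method of [1] rests on the operator $P_K\circ P$, where $P$ projects successively onto the hyperplanes $\langle a_i,x\rangle=b_i$. Let $P_0$ be the linear part of $P$, and put
$$T=P_K\circ P_0,\qquad \gamma_k=\max_{\|x\|=1}\|T^kx\|,\qquad \gamma=\gamma_1,\qquad \rho=\lim_{k\to\infty}\gamma_k^{1/k}\le\gamma .$$
Since $(P_K\circ P)^k-T^k$ is bounded, we have for $x_0\in S$
$$\limsup_{\|x\|\to\infty}\frac{\|(P_K\circ P)^kx-x_0\|}{\|x-x_0\|}=\gamma_k .$$

The contraction theorem [1, Theorem 2.7], as applied there to $P_K\circ P$, says that $\gamma<1$. The number $\rho$ is the limit of what this theorem can give per sweep when sweeps are grouped. For $b=0$ it is the worst-case rate of convergence. The regularization term of [1] and the smoothing of [1, Example 2.3] are bounded perturbations and change none of these numbers.

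Kosmol recommends his method for problems with many variables and few restrictions. We ask how much smaller than $\gamma$ the rate $\rho$ can be in that case.

For two subspaces the rate is determined by one angle (Kayalar and Weinert [2]). Deutsch and Hundal [3] study the norms of products of projections onto cones. Several subspaces are treated by Badea, Grivaux and Müller [4], and sharp estimates for the Kaczmarz sweep without a cone are given by Yu and Diakonikolas [5]. In the last setting the sweep acts only on the row space of $A$, so the number of variables is irrelevant.

With the cone, the number of variables still does not affect the comparison if the rows are orthogonal or $m\le2$ (Theorem 2.3). For $m=80$ it does: Theorem 3.5 gives examples with $\gamma\to1$ and $1-\rho\ge(1-\gamma)^{1-\theta}$. We know of no earlier unbounded separation with a fixed number of equations.

The construction borrows three ideas. Mass is handed along a sequence of coordinates as in Hundal [6], but towards faster modes as in Meshkov [7]. The coordinates are grouped into three cyclically competing classes, as in May and Leonard [8].

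## §2. LIMITS OF IMPROVEMENT

Let $N$ be the lower triangular part of $AA^T$, including the diagonal, and let $M=N^{-1}$. Formulas (1) below are classical, see e.g. [5].

**Lemma 2.1.** We have
$$P_0x=x-A^TMAx,\qquad \|P_0x\|^2=\|x\|^2-\|MAx\|^2,\tag{1}$$
$$\sigma^2/m^2\le 1-\gamma^2=\min_{z\in K,\ \|z\|=1}\|M^TAz\|^2 .\tag{2}$$

**Proof:** The $i$-th projection subtracts $w_ia_i$, where $w_i=\langle a_i,x\rangle-\sum_{j<i}\langle a_i,a_j\rangle w_j$. It lowers the squared norm by $w_i^2$. This proves (1).

Since $\|P_Kv\|=\max\{\langle v,z\rangle\mid z\in K,\ \|z\|\le1\}$, the number $\gamma$ is the maximum of $\|P_0^Tz\|$ over unit vectors $z\in K$. Apply (1) to the reversed sweep $P_0^T$, and use $\|N\|\le m$. ∎

**Lemma 2.2.** If $\limsup_k\|T^kx\|^{1/k}\le r$ for every $x$, then $\rho\le r$.

**Proof:** Let $r'>r$. The open sets $\{x\mid\|T^kx\|<r'^k\}$, $k\ge1$, cover the unit sphere, so finitely many of them do. By homogeneity every orbit splits into blocks of bounded length, each contracting by a factor at most $r'$ per step. Hence $\gamma_k\le \mathrm{const}\cdot r'^k$. ∎

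The next proof produces a Pareto eigenvector in the sense of Seeger [9]. Part (a) is the familiar case of two sets.

**Theorem 2.3.** (a) If the rows are orthogonal, then $\rho=\gamma^2=1-\sigma^2$.

(b) If $m\le2$, then $1-\rho\le113(1-\gamma)$.

**Proof:** Suppose that a unit vector $x\in K$ satisfies
$$A^TMAx-\lambda x\ge0,\qquad \langle A^TMAx-\lambda x,x\rangle=0 .\tag{3}$$
If $\lambda<1$, then $Tx=(1-\lambda)x$. So in any case $1-\rho\le\lambda$.

(a) Here $M=I$, and a minimizer in the definition of $\sigma$ satisfies (3) with $\lambda=\sigma^2=1-\gamma^2$. Conversely, $\|Tx\|=\|TP_0x\|\le\gamma\|P_0x\|\le\gamma^2\|x\|$ on $K$.

(b) Let $m=2$, $s=\langle a_1,a_2\rangle$ and $q(y)=\langle My,y\rangle=y_1^2-sy_1y_2+y_2^2$. In polar coordinates $(r,\varphi)$ for the Euclidean structure $q=r^2$,
$$\langle My,dy\rangle=r\,dr+\omega r^2d\varphi,\qquad |\omega|=\frac{|s|}{\sqrt{4-s^2}}\le\frac1{\sqrt3}.$$
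The cone $AK$ is pointed, so $\varphi$ has a smooth branch on $AK\setminus\{0\}$ that varies by less than $\pi$. The function $F=qe^{2\omega\varphi}$ has gradient $2e^{2\omega\varphi}My$. Therefore a minimizer of $F(Ax)$ over the unit vectors of $K$ satisfies (3), with
$$\lambda=q(Ax)\le e^{2\pi/\sqrt3}\min_{z\in K,\ \|z\|=1}q(Az).$$
Since $q(y)\le\frac32\|M^Ty\|^2$, the last minimum is at most $3(1-\gamma)$ by (2). Finally, $3e^{2\pi/\sqrt3}<113$. ∎

Applying (a) to an orthonormal basis of the row space gives the rate of the method in which $P$ is replaced by the exact projection:
$$\rho_{\rm ex}=1-\min_{z\in K,\ \|z\|=1}\operatorname{dist}(z,\ker A)^2.\tag{4}$$

The following theorem shows that, for fixed $m$, an unbounded gain requires unboundedly many variables.

**Theorem 2.4.** For all $m$ and $n$ we have $1-\rho\le(10mn)^{2n+2}(1-\gamma)$.

**Proof:** Let $x^0\in K$ be a unit vector with $\|Ax^0\|=\sigma$. Put $x^k=T^kx^0$, $w^k=MAx^k$ and
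$$d_j=\max\{(A^TU)_j\mid \|U\|\le1,\ A^TU\ge0\}.$$
Take $\lambda\in[\sigma^2,1-\rho)$. Let $t$ maximize $e^{\lambda k}\|x^k\|$ over $k\ge0$, put $s=\max(t-1,0)$, and rescale so that $\|x^s\|=1$. Then
$$\|x^k\|\le e^{-\lambda(k-s-1)}\quad(k\ge s),\qquad \|Ax^s\|\le m\sqrt{2\lambda}.$$
The second inequality is clear if $t=0$. Otherwise $\|x^{s+1}\|\ge e^{-\lambda}$, so $\|w^s\|^2\le2\lambda$ by (1).

Sum $U=\sum_{k\ge s}w^k$ in blocks of length $\lceil1/\lambda\rceil$. By (1) and the Cauchy–Schwarz inequality,
$$\|U\|\le\sqrt{2/\lambda}\sum_{i\ge0}e^{1-i}\le7/\sqrt\lambda .$$
From $x^{k+1}\ge x^k-A^Tw^k$ we get $0\le x^s\le A^TU$, hence $x_j^s\le7d_j/\sqrt\lambda$. The definition of $d_j$ also gives $d_jx^s_j\le\|Ax^s\|$. For an index with $x_j^s\ge n^{-1/2}$ it follows that
$$d_j^2/(2m^2n)\le\lambda\le49nd_j^2 .$$
Thus $[\sigma^2,1-\rho)$ is covered by at most $n$ intervals with endpoint ratio $98m^2n^2$. So $1-\rho\le(10mn)^{2n}\sigma^2$, and (2) completes the proof. ∎

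## §3. AN EXAMPLE WITH EIGHTY RESTRICTIONS

Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[\frac34,\infty)$. The first lemma, based on Moreau's duality [10], produces any small smooth nonlinearity from the projection onto one cone.

**Lemma 3.1.** There is $c_0>0$ with the following property. Let $\Psi:\mathbb R^{13}\to\mathbb R^{13}$ be positively homogeneous and smooth off $0$, with derivatives of orders $0,1,2$ bounded by $c_0$ at unit vectors. Then there is a closed convex cone $\mathcal C\subset\mathbb R^{13}\times\mathbb R^{13}\times\mathbb R$ such that:

1. its unit vectors have last coordinate at least $1/2$;
2. $P_{\mathcal C}(0,y,0)$ has first block $16\Psi(y)$ and last coordinate at least $\|y\|/5$.

**Proof:** For $z=(z_1,z_2)$ put
$$\Phi(z)=\tfrac14\|z\|^2+16\,\chi(\|z_1\|/\|z\|)\,\langle z_1,\Psi(z_2)\rangle .$$
For small $c_0$ its Hessian off $0$ lies between $\frac13I$ and $\frac23I$. Hence, with $\Phi^*$ the convex conjugate, $H=2\Phi^*-\|\cdot\|^2$ is convex and positively $2$-homogeneous, and $H\ge\frac12\|\cdot\|^2$. So $\mathcal C=\{(z,t)\mid t\ge\sqrt{H(z)}\}$ is a convex cone satisfying 1.

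The projection of $(z,0)$ is $(z',\sqrt{H(z')})$, where $z'$ minimizes $\|z'-z\|^2+H(z')$. Thus $z'=\nabla\Phi(z)$ and $\|z'\|\ge\|z\|/3$. Taking $z=(0,y)$ gives 2. ∎

We next describe a model in continuous time. It has *levels* $0,\dots,L$ with increasing decay rates. States supported on two adjacent levels form a line of near-equilibria, along which a weak drift moves the mass upwards. Departure from this line activates one further variable, which brings the mass back to level $0$ and then vanishes for good.

**Example 3.2.** Let $g\in(1,2)$ be an absolute constant close to $1$, let $L$ be large, and put $\Lambda=g^L$.

From now on, $O(t)$ denotes a quantity bounded by $\Lambda^Ct$ with an absolute exponent $C$. We put $\varepsilon=\Lambda^{-C_1}$ and $\eta=\varepsilon^{21}$. Here $C_1$ exceeds the finitely many exponents $C$ that occur, none of which depends on $C_1$. Thus every term $O(\varepsilon)$ tends to $0$ as $L\to\infty$.

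A state is a nonzero vector $\xi=(\xi_0,\dots,\xi_L,\xi_*)\ge0$. Level $l$ is *occupied* if $\xi_l>0$. Congruences are modulo $3$, and $\bar d\in\{-1,0,1\}$ is the residue of $d$. Put $\psi(d)=(d-\bar d)^2$. This vanishes for $|d|\le1$ and is at least $9$ for all other integers. Define
$$\lambda_l=g^l,\qquad\lambda_*=1+\varepsilon^8,\qquad v_l=\tfrac12\big(1,t,t^2,\sqrt{3-t^2-t^4}\big)\ \text{ with } t=l/L,$$
$$\Sigma=\sum_{l=0}^L\xi_l,\qquad|\xi|=\Sigma+\xi_*,\qquad u=\frac{\xi_*}{|\xi|},\qquad Y_p=\sum_{l\equiv p}\xi_l,$$
$$Q_l=\sum_k\psi(l-k)\xi_k,\qquad V=\Sigma^{-2}\sum_l\xi_lQ_l,$$
$$\phi_l=g^{\chi(u)(Y_{l+1}-Y_{l-1})/\Sigma},\qquad \kappa=1-2\chi(u/\varepsilon^{10}).$$
The $v_l$ are nonnegative unit vectors. Expressions with the factor $\chi(u)$ are zero when $\Sigma=0$. Finally, let
$$f_l=\phi_l\sum_{k\equiv l}\langle v_l,v_k\rangle\xi_k+\varepsilon Q_l+\eta\kappa\sum_k(l-k)\xi_k+\eta(1-\chi(u))(3l-1)\xi_*,$$
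$$f_*=\xi_*+\varepsilon^4\chi(u)(\varepsilon^5-V)\Sigma .$$

A *trajectory* is a continuous, piecewise linear curve of states on $[0,\infty)$ such that, off its breakpoints and for every index $i$,
$$\dot\xi_i\ge-\lambda_i\hat f_i,\ \text{ with equality if }\xi_i>0,\qquad\text{where } |\hat f_i-f_i(\xi)|\le\varepsilon\eta|\xi| .\tag{5}$$
In particular $\dot\xi=O(|\xi|)$, and a vanishing coordinate stays zero while $f_i>\varepsilon\eta|\xi|$.

The model depends on only thirteen linear forms. In $\mathbb R^{13}=(\mathbb R^4)^3\times\mathbb R$, let $q_l$ be $v_l$ placed in block $l\bmod3$, and let $q_*$ be the last unit vector.

**Lemma 3.3.** If $g$ is close enough to $1$ and $L$ is large, there is a map $\Psi$ satisfying the hypothesis of Lemma 3.1 such that
$$f_i(\xi)=\langle q_i,y+\Psi(y)\rangle,\qquad y=\sum_j\xi_jq_j .$$

**Proof:** The moments $\sum_{k\equiv p}k^j\xi_k$, $j\le2$, are linear in $y$ with coefficients $O(1)$. Every quadratic polynomial in $l$ has the form $\langle v_l,z\rangle$, where $z$ is obtained from its coefficients by a linear map of norm $O(1)$. For fixed residues of $l$ and $k$, the function $\psi(l-k)$ is quadratic.

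So the formulas for $f_i$ define a smooth homogeneous map $\Psi$ on $\{\ell(y)>\|y\|/3\}$, where $\ell$ is the linear form representing $|\xi|$. Its block $p$ is $(\phi_p-1)y_p$ plus terms with a factor $\varepsilon$ or $\eta$. Multiply $\Psi$ by $1-\chi(\ell(y)/\|y\|)$ and extend it by zero. This changes nothing at states, where $\ell(y)\ge\|y\|$.

The function $\phi_p$ of $y$ does not depend on $L$. Hence the derivatives of orders at most $2$ at unit vectors are bounded by
$$\mathrm{const}\cdot(g-1)+O(\varepsilon)+O(\eta\varepsilon^{-20}),$$
with an absolute constant. ∎

**Lemma 3.4.** On every trajectory, eventually $\xi_L$ is the only nonzero coordinate.

**Proof:** *Step 1. States near the line approach it.* For $\Sigma>0$ let
$$D=\max_{|i-j|\ge2}\min(\xi_i,\xi_j)\Big/\max_l\xi_l ,$$
where the indices run over levels. Then $V=O(D)$ and $D^2=O(V)$. We claim that, almost everywhere,
$$\dot D\le-\varepsilon D+O(\eta)\qquad\text{if } u\le\tfrac12,\quad 0<D\le2\varepsilon^2 .\tag{6}$$

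Choose a largest level $k$ and the smaller level $i$ of a maximizing pair. At almost every time, $D$ and $\xi_i/\xi_k$ have the same derivative. Rescale so that $\xi_k=1$, and put $s=\max_{|j-i|\ge2}\xi_j\ge D$. Then
$$\dot D\le-9\varepsilon s+D(\lambda_kf_k-\lambda_i\phi_i)+O(\eta).$$
The expression in parentheses is $O(s)+O(\eta)$. This is trivial if $|i-k|\ge2$, because then $s=1$. If $|i-k|=1$, all levels other than $k$ are at most $s$, and $\lambda_kf_k=\lambda_k=\lambda_i\phi_i$ when only $k$ is occupied. This proves (6).

Consequently, if $D\le\varepsilon^2$ at some time and $u\le\frac12$ from then on, then eventually $D=O(\varepsilon^{20})$.

*Step 2. The drift.* Suppose that eventually $u\le\frac12$, $D=O(\varepsilon^{20})$ and $\kappa=-1$. We show that eventually only level $L$ is occupied. If instead $\kappa=1$, the same holds with level $0$.

First, at late times every occupied level has $Q_l\le\varepsilon^2\Sigma$. Otherwise $Q_l\ge\varepsilon^2\Sigma/2$ throughout the preceding time interval of length $\varepsilon^3$, in which $\Sigma$ varies by less than a factor $2$. On that interval
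$$\xi_l\le V\Sigma^2/Q_l=O(\varepsilon^{18})\Sigma,\qquad \hat f_l\ge\varepsilon^3\Sigma/4,$$
so $\xi_l$ is zero at its end, a contradiction.

Thus two occupied levels at distance at least $2$ are both at most $\varepsilon^2\Sigma$. In particular, every occupied level is within distance $1$ of the largest one.

Let $\kappa=-1$. Levels below the lowest occupied one have $f_l\ge\eta\Sigma$ and stay empty. So the lowest occupied level is eventually a constant $k$. Suppose $k<L$, and put $(a,b,c)=(\xi_k,\xi_{k+1},\xi_{k+2})/\Sigma$, with $\xi_{L+1}=0$. Then $a+b+c=1$ and
$$f_k/\Sigma=g^{b-c}a+9\varepsilon c+\eta(b+2c),\qquad f_{k+1}/\Sigma=g^{c-a}b+\eta(c-a).$$
Therefore
$$\frac{\xi_k\dot\xi_{k+1}-\xi_{k+1}\dot\xi_k}{\lambda_k\Sigma^2}\ge ab\,(g^{b-c}-g^{b+2c})+9\varepsilon bc+\eta(b^2+2bc+ga^2-gac)-O(\varepsilon\eta).$$
The first term is $O(abc)$. If $c>0$, then $a,c\le\varepsilon^2$, so $9\varepsilon bc$ absorbs both this term and $\eta gac$. The right side is thus at least $\eta(a^2+b^2)/4$. The polar angle of $(\xi_k,\xi_{k+1})$ then increases forever at rate at least $\eta/4$, which is impossible.

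For $\kappa=1$, reverse the order of the levels and replace $g$ by $1/g$.

*Step 3. A trapping set.* Let $\mathcal Z=\{u\le\varepsilon^{10},\ D\le\varepsilon^6\}$. In $\mathcal Z$ we have $V=O(\varepsilon^6)$ and $\hat f_*\ge\varepsilon^9|\xi|/2$. Hence
$$\dot u\le-\varepsilon^9/2+O(\varepsilon^{10})\qquad\text{whenever }u>0 .$$
Together with (6), this shows that $\mathcal Z$ is forward invariant and that eventually $u=0$. Then $\kappa=-1$, and Step 2 gives the assertion.

It remains to exclude trajectories that never meet $\mathcal Z$. Consider such a trajectory. Put
$$W'=\sum_{l\ge1}\xi_l/\lambda_l,\qquad W=\xi_0+W',\qquad\mathcal B=\{W'\le\varepsilon^7\xi_0\},$$
and note that always
$$\Sigma+(1-\chi(u))\xi_*\ge|\xi|/4.\tag{7}$$

*Step 4. The trajectory never meets $\mathcal B$.* In $\mathcal B$ we have $\sum_kk\xi_k=O(\varepsilon^7)\Sigma$, and $D=O(\varepsilon^7)$ if $\Sigma>0$. Since $\mathcal Z$ is avoided, $u>\varepsilon^{10}$ and $\kappa=1$ there. By (7), the two $\eta$-terms of $f_l$ sum to at least $\eta|\xi|/8$ for $l\ge1$. For $l=0$ they are nonpositive.

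If $W'>0$, then
$$\xi_0^2\,\frac{d}{dt}\frac{W'}{\xi_0}=-\xi_0\sum_{l\ge1,\ \xi_l>0}\hat f_l+W'\hat f_0 .$$
The $\eta$-terms and the errors contribute at most $-\eta\xi_0^2/10$. The remaining contribution is nonpositive:

- If a level $l\ge2$ is occupied, it is at most $(-9\varepsilon+O(\varepsilon^7))\xi_0^2$.
- Otherwise it equals $\xi_0\xi_1(\phi_0/g-\phi_1)$, and $\phi_0/\phi_1=g^{\chi(u)}\le g$.

So a trajectory that enters $\mathcal B$ stays there and reaches $W'=0$. The levels $l\ge1$ then remain empty. Now $V=0$, and
$$\xi_*\dot\xi_0-\xi_0\dot\xi_*\ge\varepsilon^8\xi_0\xi_*+\eta(1-\chi(u))\xi_*^2-O(\varepsilon\eta)|\xi|^2\ge\eta|\xi|^2/2 .$$
For the last inequality use the first term if $\varepsilon^{10}<u\le\frac34$, and the second if $u\ge\frac34$. Again a polar angle increases without bound, a contradiction.

*Step 5. The trajectory cannot stay outside $\mathcal B$.* Outside $\mathcal B$ some level $l\ge1$ is occupied, so the sum of $3l-1$ over occupied levels is at least $1$. Moreover
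$$\Sigma\ge W+(g-1)W'\ge(1+4\varepsilon^8)W .$$
From $g^s\ge1+s\ln g$ and $\sum_pY_p(Y_{p+1}-Y_{p-1})=0$ we get $\sum_l\phi_l\xi_l\ge\Sigma$. Summing (5) over occupied levels and using (7) gives
$$\dot W\le-(1+3\varepsilon^8)W-\eta|\xi|/5 .\tag{8}$$

If $\xi_*\ge W/2$, then $\Sigma=O(\xi_*)$, so $\dot\xi_*\ge-(1+2\varepsilon^8)\xi_*$. By (8), $W/\xi_*$ would from then on decrease at rate at least $\eta/5$, which is impossible. Hence always $\xi_*<W/2$, and so $u<\frac12$.

Suppose that always $D>\varepsilon^2$. Then $V\ge2\varepsilon^5$ and $\hat f_*\le\xi_*-\varepsilon^9\Sigma/2$. So $\xi_*$ becomes positive and satisfies $\dot\xi_*\ge-\lambda_*\xi_*$. By (8) it eventually exceeds $W$, a contradiction.

Thus $D\le\varepsilon^2$ at some time, and by Step 1 eventually $D=O(\varepsilon^{20})$. Since $\mathcal Z$ is avoided, eventually $\kappa=1$. Step 2 then puts the trajectory in $\mathcal B$, the final contradiction. ∎

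We now realize the model by projections.

**Theorem 3.5.** There is $\theta>0$ such that for every sufficiently large $n$ there is $A\in\mathbb R^{80\times n}$ with unit rows, all $80$ singular values at least $\theta$, and $K\cap\ker A=\{0\}$, for which
$$1-\rho\ge n^\theta(1-\gamma),\qquad 1-\rho\ge(1-\gamma)^{1-\theta}.$$
Both inequalities also hold with $\rho_{\rm ex}$ in place of $\gamma$.

**Proof:** *The matrix.* Take $\Psi$ from Lemma 3.3 and $\mathcal C$ from Lemma 3.1. Write points of $\mathbb R^{40}$ as $(z_1,y,z_2,t)\in(\mathbb R^{13})^3\times\mathbb R$. Regard $\mathcal C$ as a subset of $\{y=0\}$, and write $\tilde y=(0,y,0,0)$. In this proof $M$ denotes the lower triangular map
$$M(z_1,y,z_2,t)=(z_1,\ y+z_1/4,\ z_2-y/4,\ t).$$
Then $\|M-I\|=\frac14$, and $N=M^{-1}$ satisfies $\|N-I\|\le\frac5{16}$. So $\Gamma=N+N^T-I$ has unit diagonal and $\Gamma\succeq\frac38I$.

Put $\delta=\varepsilon^{46}$. For any integer $J\ge(3/\delta)^{27}$, choose a $\delta$-net $c_1,\dots,c_J$ of the unit vectors of $\mathcal C$, with repetitions allowed. Let $E$ have the columns
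$$\frac{c_j}{4\sqrt J}\quad(1\le j\le J),\qquad \frac{e_{40}+e_i/40}{40}\quad(1\le i\le40).$$
Then $\|E\|\le\frac12$. The last coordinate shows that $\|E\nu\|\ge\|\nu\|/(40\sqrt J)$ for $\nu\ge0$.

Put $R=12800J$ and $h=(\varepsilon^{23}/R)^{12}$. Let $B$ consist of the columns $\sqrt{h\lambda_i}\,\tilde q_i$, $i\in\{0,\dots,L,*\}$, followed by $E$. For large $L$ we have $BB^T\preceq\Gamma$, and we define
$$A=\begin{pmatrix}B&(\Gamma-BB^T)^{1/2}\\0&I_{40}\end{pmatrix},\qquad n=L+J+82 .$$
The rows have unit length. The last $40$ columns of $E$ form a fixed invertible matrix, so the singular values of $A$ are bounded below by an absolute constant.

After one sweep the iterate is nonnegative and its last $40$ coordinates vanish. The first $40$ rows have Gram matrix $\Gamma$. So by (1), each later sweep acts on the other coordinates as $x\mapsto(x-B^TMBx)_+$. Write these coordinates as $((\xi_i/\sqrt{\lambda_i})_i,\sqrt h\,\nu)$, and put $y=\sum_i\xi_iq_i$. The iteration becomes
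$$w=M(\tilde y+E\nu),\qquad \xi_i^+=(\xi_i-h\lambda_i\langle\tilde q_i,w\rangle)_+,\qquad \nu^+=G_y(\nu):=(\nu-E^Tw)_+ .\tag{9}$$

*A bound for $\nu$.* For $F=E^TME$, the bounds on $M$ and $E$ give
$$\|\nu-F\nu\|^2+\|F\nu\|^2\le\|\nu\|^2-\tfrac12\|E\nu\|^2 .$$
Thus $G_y$ is a composition of two firmly nonexpansive maps, and
$$\|G_y(\nu)\|\le(1-2/R)\|\nu\|+\|y\|\qquad(\nu\ge0).\tag{10}$$

If an orbit always has $\|\nu\|>R|\xi|$, then by (10) its rate is at most $1-1/R\le1-h\Lambda$. In the region $\|\nu\|\le R|\xi|$ we have $\|\nu^+\|\le(R-1)|\xi|$ and $\xi^+-\xi=O(hR)|\xi|$. So this region is invariant. We may therefore consider a nonzero orbit inside it.

*The steps of $\nu$ are small.* Let $s=\lceil h^{-1/3}\rceil$. Fix a time $k$ at least $s$ steps after entry into the region, and freeze $y$ at its value at time $k$. By (10) and Brouwer's theorem, $G_y$ has a fixed point $\nu^\circ$ with $\|\nu^\circ\|\le R\|y\|$. Firm nonexpansivity of the two factors gives
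$$\|G_y\nu-\nu\|^2\le2\big(\|\nu-\nu^\circ\|^2-\|G_y\nu-\nu^\circ\|^2\big).$$
The step lengths of the frozen iteration are nonincreasing. Started at time $k-s$, it therefore has step length $O(Rs^{-1/2})|\xi|$ at time $k$. It differs from the true iteration by $O(s^2hR)|\xi|$. Hence at time $k$
$$\|\nu^+-\nu\|=O(Rh^{1/6})|\xi| .\tag{11}$$

*The orbit follows the model.* Put $\zeta=P_{\mathcal C}(0,0,y/4,0)$ and $w^*=M(\tilde y+\zeta)$. By Lemma 3.1 the $y$-block of $w^*$ is $y+\Psi(y)$. Its other blocks are those of $\zeta-(0,0,y/4,0)$. Thus $\langle w^*,\cdot\rangle$ is nonnegative on $\mathcal C$ and vanishes at $\zeta$. Also $w^*_{40}\ge\|y\|/20$ and $\|w^*\|\le2\|y\|$, so it is nonnegative on the last $40$ columns of $E$ as well. Consequently
$$\langle w^*,E\nu-\zeta\rangle\ge0 .$$

Using one point of the net, choose $\nu'\ge0$ with $\|\nu'\|\le R|\xi|$ and $\|E\nu'-\zeta\|\le\delta|\xi|$. The projection inequality for $\nu^+$ reads
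$$\langle w,E(\nu^+-\nu')\rangle\le\langle\nu^+-\nu,\nu'-\nu^+\rangle .$$
With $e=\|E\nu-\zeta\|$ and (11), we obtain
$$\tfrac34e^2\le\langle w-w^*,E\nu-\zeta\rangle\le\langle w,E\nu-\zeta\rangle\le O(R^2h^{1/6})|\xi|^2+2\delta|\xi|(|\xi|+e).$$
By the choice of $\delta$ and $h$, this gives $e=O(\varepsilon^2\eta)|\xi|$. By Lemma 3.3,
$$\langle\tilde q_i,w\rangle=f_i(\xi)+O(\varepsilon^2\eta)|\xi| .$$

Interpolate each step of (9) by $(\xi_i-\tau\lambda_i\langle\tilde q_i,w\rangle)_+$, $0\le\tau\le h$. Since $f$ has Lipschitz constant $O(1)$, the resulting curve satisfies (5). By Lemma 3.4, eventually only $\xi_L$ is nonzero. Then $f_L=\xi_L$, so $\xi_L^+\le(1-h\Lambda/2)\xi_L$, while $\|\nu\|\le R\xi_L$. Lemma 2.2 yields
$$1-\rho\ge h\Lambda/2 .$$
In particular $K\cap\ker A=\{0\}$.

*Comparison.* Let $x$ be the coordinate unit vector of level $0$. The corresponding coordinate of $Tx$ is $1-h$, and $\|Ax\|^2=h$. By (4) and the bound on the singular values,
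$$1-\gamma\le h,\qquad1-\rho_{\rm ex}\le\mathrm{const}\cdot h .$$

Given a large $n$, take $L=\lfloor c'\ln n\rfloor$ and $J=n-L-82$. For a small absolute constant $c'>0$ we have $J\ge(3/\delta)^{27}$. Then $\Lambda\ge n^{c''}$ and $h\ge n^{-C}$ with absolute constants $c'',C>0$. All assertions follow for sufficiently small $\theta$. ∎

To sum up, let $G(m,n)$ be the supremum of $(1-\rho)/(1-\gamma)$ over real $m\times n$ matrices with unit rows and $K\cap\ker A=\{0\}$.

1. $G(m,n)\le113$ for $m\le2$.
2. $G(m,n)\le(10mn)^{2n+2}$ for all $m,n$.
3. $G(80,n)\ge n^\theta$ for all large $n$.

**Remark.** The gain in Theorem 3.5 is asymptotic and may appear only after a long initial phase. We have not determined the least $m$ for which $G(m,\cdot)$ is unbounded; it lies between $3$ and $80$. We also leave open whether $G(m,n)$ is polynomially bounded in $n$ for fixed $m$.
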